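# How fast can sequential convex approximation solve a joint chance-constrained program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Convex Approximation (SCA) solves a joint chance-constrained program through convex subproblems whose solutions are guaranteed to be feasible. This article studies the cost of that guarantee. Consider any approximation given by one expectation constraint that is convex in every scenario and conservative under every distribution. We prove that, at risk levels up to 1/2, any two of its points are joined by two robust approximations. For linear constraints with non-degenerate Gaussian coefficients, among others, an approximation that is nearly tight at one point must therefore be small, and methods built on such approximations cannot exhaust the risk budget faster than geometrically. The algorithms of Hong *et al.* (2011) and Hu *et al.* (2013) can be exponentially slower than this limit. On a two-variable Gaussian problem, the second needs $\Omega(\delta^{-1/2})$ iterations to reach accuracy $\delta$, however its small smoothing parameter is tuned, and it misses the optimum if that parameter decreases too fast. We give a predictor–corrector algorithm with no approximation parameter. On smooth problems its cluster points are Fritz John points of the original program, and it approaches a regular solution in $O(\log(1/\delta))$ iterations. For linear constraints with sub-Gaussian slopes and a unique, regular stationary point, it needs $O(\log n)$ convex programs on one sample of size $n$.

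**Keywords:** Joint chance-constrained program, conservative approximation, iteration complexity, Monte Carlo

## 1. Introduction

A planner who allocates capacity before demands are known, or an investor who must cover several future payments, usually wants all requirements to be met together with high probability. The resulting model is the Joint Chance-Constrained Program (JCCP)

$$
\underset{x\in X}{\text{minimize}}\ \ h(x)\quad\text{subject to}\quad \Pr\{c_1(x,\xi)\le0,\ldots,c_m(x,\xi)\le0\}\ge1-\alpha. \tag{1}
$$

Throughout, $X\subset\Re^d$ is compact and convex, $0<\alpha\le1/2$, and the problem is feasible, with optimal value $h^*$. The functions $h$ and $c_i(\cdot,\xi)$ are convex and continuously differentiable on $\Re^d$, and each $c_i(x,\xi)$ is integrable.

A standard approach replaces the feasible set by a convex subset, as in the Conditional Value-at-Risk (CVaR) approximation of Rockafellar and Uryasev (2000). Nemirovski and Shapiro (2006) showed that CVaR is the best approximation generated by a one-dimensional convex bound on the indicator function. Hong *et al.* (2011) went beyond it with a Sequential Convex Approximation (SCA) algorithm, which rebuilds the subset around the current solution. Their algorithm has a parameter $\varepsilon$ that must be small for accuracy, but small values slow it down. Hu *et al.* (2013) smoothed the subproblems and made $\varepsilon$ a decision variable. They observed much faster convergence and suggested that the variable adapts itself to each iteration.

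Related methods have been developed by Cui *et al.* (2022), Wang *et al.* (2023), Chen and Jiang (2026), Li *et al.* (2026), and Wang *et al.* (2026). The iteration bounds of Wang *et al.* (2023, 2026) concern critical points of one fixed difference-of-convex reformulation. To our knowledge, it is not known how many conservative subproblems are needed to solve Problem (1) itself to accuracy $\delta$. We obtain three results.

1. **All such approximations are local.** Theorem 1 covers every approximation given by one expectation constraint that is convex in each scenario and conservative under each distribution. It needs no assumption on the distribution of $\xi$. Under a non-degeneracy condition it gives a lower bound of order $\log(1/\delta)$ for every method built on these approximations (Theorem 2).
2. **Optimizing over $\varepsilon$ does not remove the slowdown.** Consider a smooth problem with $d\ge2$ and a unique, non-degenerate solution interior to $X$. With a small constant parameter, both algorithms above need $\Omega(1/\delta)$ iterations from an open set of starting points (Theorem 3). On a Gaussian example started from the smoothed CVaR solution, the algorithm of Hu *et al.* needs $\Omega(\delta^{-1/2})$ iterations under every schedule of small parameters (Theorem 4).
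3. **The logarithmic bound is attained.** On smooth problems, a predictor–corrector version of SCA converges linearly to any cluster point that satisfies standard second-order conditions (Theorem 5). A finite-sample version holds for linear constraints (Theorem 6).

The lower bounds do not apply to methods that pass an estimate of the probability or quantile to a general solver, such as those of Peña-Ordieres *et al.* (2020) and Kannan and Luedtke (2021). Our convergence rates require smoothness, and their constants depend on the problem and the starting point.

Section 2 recalls the two algorithms, and Sections 3 to 5 present the three results. Section 6 concludes. The longer proofs are in the Appendix.

## 2. Background

### 2.1. *Two SCA algorithms*

Let $c=\max_i c_i$. Define the violation set, the risk, and the *slack* of $x$ by

$$A(x)=\{\xi:c(x,\xi)>0\},\qquad V(x)=\Pr A(x),\qquad s(x)=\alpha-V(x).$$

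Let $g(x,t)=E[c(x,\xi)+t]^+$ and $p(x,t)=\Pr\{c(x,\xi)+t>0\}$. Let $\zeta(x,\xi)$ be the gradient of the first $c_i$ that attains the maximum. Then $\nabla g(x,t):=E[\zeta(x,\xi)\,1\{c(x,\xi)+t>0\}]$ is a subgradient of $g(\cdot,t)$. For $t\ge0$ put

$$
\begin{aligned}
G_y(x,t)&=g(x,t)-\alpha t-g(y,0)-\nabla g(y,0)^{\mathrm T}(x-y),\\
S(x)&=\max_{t\ge0}\{g(x,0)-g(x,t)+\alpha t\}=\int_0^\infty[\alpha-p(x,t)]^+dt .
\end{aligned}
$$

Note that $S(x)>0$ exactly when $\Pr\{c(x,\xi)\ge0\}<\alpha$. By convexity,

$$
\min_{t\ge0}G_y(y,t)=-S(y),\qquad G_y(x,t)\ge-\min\{t\,s(x),\,S(x)\}. \tag{2}
$$

**Algorithm $\varepsilon$-SCA** (Hong *et al.*, 2011) takes $x_{k+1}$ to minimize $h$ over $X$ subject to $G_{x_k}(x,\varepsilon_k)\le0$.

For $\mu>0$, let $\kappa=\mu\log(m+1)$ and

$$g^\mu(x,t)=E\Big[\mu\log\Big(1+\sum_i\exp\{(c_i(x,\xi)+t)/\mu\}\Big)\Big].$$

Then $g\le g^\mu\le g+\kappa$. Define $G_y^\mu$ by replacing $g$ with $g^\mu$ in $G_y$ and adding $\kappa$.

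**Algorithm Smooth-SCA** (Hu *et al.*, 2013) takes $x_{k+1}$ to minimize $h$ over $x\in X$ and $t\ge0$ subject to $G^{\mu_k}_{x_k}(x,t)\le0$. For this algorithm we write $\varepsilon_k=\sqrt{\mu_k}$.

Both were proposed with a constant parameter. We allow any *admissible* sequence of positive parameters, meaning that each $x_k$ is feasible in its own subproblem. The sequence may be chosen adaptively. A non-increasing sequence is admissible if its first term is (see Theorem 3(b) of Hu *et al.* for Smooth-SCA).

### 2.2. *Smooth problems*

The letters $a$ and $b$ denote positive constants that may change from line to line. They do not depend on the iteration, the parameters, or the sample size. We write $B(y,r)$ for a closed Euclidean ball.

**Assumption 1.** The function $g$ is three times continuously differentiable on an open set containing $X\times\{0\}$. Moreover, $\partial_t^2g(x,0)>0$ whenever $x\in X$ and $V(x)=\alpha$.

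We call the constraints *linear* if $c_i(x,\xi)=\xi_i^{\mathrm T}x+\xi_{i0}$. Assumption 1 holds for linear constraints when $\xi$ is a non-degenerate Gaussian vector. In that case $(c_1,\ldots,c_m)$ has a positive density that depends smoothly on $x$.

**Lemma 1.** *Under Assumption 1 there are $L,f,s_1>0$ such that, for $y\in X$, $t\ge0$, and $x$ within distance $1/L$ of $X$,*

$$
|p(x,\pm t)-V(y)|\le L(t+\|x-y\|),\qquad\|\nabla g(x,t)-\nabla g(y,0)\|\le L(t+\|x-y\|), \tag{3}
$$

$$
p(y,t)\ge V(y)+\min\{ft,s_1\}\quad\text{if }|s(y)|\le s_1. \tag{4}
$$

*If $x\in X$ and $y$ is feasible, then*

$$
\frac{s(y)^2}{2L}\le S(y)\le b\,s(y)^2,\qquad G_y(x,t)\le-t\,s(y)+\frac L2(t+\|x-y\|)^2. \tag{5}
$$

**Proof.** We have $p=\partial_tg$ near $X\times\{0\}$. Thus (3) follows from smoothness for small $t$ and from boundedness for other $t$. Compactness gives (4). Integrating (3) and (4) gives (5), where for $s(y)>s_1$ we use that $S$ is bounded on $X$. ■

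## 3. Conservative convex approximations are local

### 3.1. *A structure theorem*

Two properties make the subproblems above useful. They are convex in every scenario, so their sample-average approximations are convex. They are also conservative whatever the distribution. We take these properties as a definition.

**Definition 1.** A *pathwise convex approximation* consists of a convex set $Z$ of pairs $z=(x,t)$, where $x\in X$ and $t$ is a vector of auxiliary variables, and a real function $\Psi(z,\xi)$, integrable in $\xi$, such that:

1. $\Psi(\cdot,\xi)$ is convex for every $\xi$;
2. for every $z\in Z$ and every distribution $Q$ supported on at most two scenarios, $E_Q\Psi(z,\xi)\le0$ implies $Q(A(x))\le\alpha$.

Its *feasible set* is the projection on $X$ of $\{z\in Z:E\Psi(z,\xi)\le0\}$. A sequence is *linked* if every two consecutive terms lie in the feasible set of a common pathwise convex approximation.

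The choice of $Z$ and $\Psi$ may use full knowledge of the true distribution and of the optimal solution. The class contains the CVaR approximation, also after scaling the constraints scenario by scenario. It contains both subproblems of Section 2.1, because their integrands are at least $t(1_{A(x)}-\alpha)$, and the integrand of $G^\mu_y$ is positive at $t=0$. Both algorithms therefore generate linked sequences.

The class also contains every *robust approximation*. Here $\Pr U\ge1-\alpha$, the set $Z$ consists of the points of $X$ that satisfy all constraints for all $\xi\in U$, and $\Psi=1_{U^c}-\alpha$. Two points lie in a common robust approximation exactly when $\Pr(A(x)\cup A(y))\le\alpha$.

**Theorem 1.** *Let $\xi$ have any distribution. Let $x_1,\ldots,x_N$ lie in the feasible set of a pathwise convex approximation, with $N\le1/\alpha$. Then their convex hull contains a point $w$ such that*

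$$\Pr\big(A(w)\cup A(x_j)\big)\le\alpha,\qquad j=1,\ldots,N.$$

**Proof.** *Step 1.* Let $z=(x,t)\in Z$ satisfy $E\Psi(z,\xi)\le0$ and $V(x)>0$. For $\xi\in A(x)$, any $\xi'$, and $\beta\in(\alpha,1]$, the second property gives

$$\beta\Psi(z,\xi)+(1-\beta)\Psi(z,\xi')>0.$$

Hence $\Psi(z,\cdot)>0$ on $A(x)$, and so $\inf\Psi(z,\cdot)<0$. Letting $\beta\searrow\alpha$ shows that this infimum is finite. It also shows that, if we write the infimum as $-\alpha\tau(z)$, then

$$
\Psi(z,\cdot)\ge\tau(z)\,(1_{A(x)}-\alpha),\qquad\tau(z)>0. \tag{6}
$$

In particular, every point of the feasible set has risk at most $\alpha$.

*Step 2.* Choose a feasible $z_j$ above each $x_j$. For convex weights $\lambda_j$, let $z=\sum_j\lambda_jz_j$ and $w=\sum_j\lambda_jx_j$. We claim that $\Pr(A(w)\cup A(x_j))\le\alpha$ for some $j$ with $\lambda_j>0$.

Discard the zero weights. By Step 1 the claim is clear if $w$ or some $x_j$ has zero risk, so assume otherwise. Put

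$$T=\sum_j\lambda_j\tau(z_j),\qquad \pi_j=\frac{\lambda_j\tau(z_j)}T,\qquad\tau=\frac{\tau(z)}T,\qquad\Pi=\sum_j\pi_j1_{A(x_j)}.$$

The function $\bar\Psi=T^{-1}\sum_j\lambda_j\Psi(z_j,\cdot)$ has non-positive mean. By (6) and convexity, it dominates both $\Pi-\alpha$ and $\tau(1_{A(w)}-\alpha)$. Subtracting the latter and taking expectations gives

$$
\tau\,s(w)\ge E\big[\,[\Pi-\alpha(1-\tau)]^+\,1_{A(w)^c}\big]. \tag{7}
$$

Let $o=\min_j\Pr(A(x_j)\setminus A(w))$. If $\tau\ge1$, the right side of (7) is at least

$$o+(\tau-1)\alpha(1-V(w))\ge o+(\tau-1)s(w).$$

If $\tau<1$, the function $u\mapsto[u-\alpha(1-\tau)]^+$ is superadditive on $[0,\infty)$. The right side of (7) is then at least

$$o\sum_j[\pi_j-\alpha(1-\tau)]^+\ge o\,(1-N\alpha(1-\tau))\ge o\,\tau.$$

In both cases $o\le s(w)$, which is the claim.

*Step 3.* Let $K_j$ be the set of weight vectors for which $\Pr(A(w)\cup A(x_j))\le\alpha$. It is closed, by Fatou's lemma and the continuity of $c(\cdot,\xi)$. By Step 2, each face of the simplex is covered by the sets $K_j$ that belong to its vertices. The lemma of Knaster *et al.* (1929) states that such closed sets have a common point. ■

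Since $\alpha\le1/2$, we may always take $N=2$. One step of any pathwise convex approximation is thus at most two robust steps along the same segment. The least number of linked steps between two points equals, within a factor of two, the least number of robust steps. Smoothing, scaling, and auxiliary variables cannot gain more than this factor.

### 3.2. *A speed limit*

**Assumption 2.** The risk $V$ is $L$-Lipschitz on $X$, and there is $\gamma>0$ such that $\Pr(A(y)\setminus A(x))\ge\gamma\|y-x\|$ for all $x,y\in X$.

The second condition says that every move exposes some new scenarios. It holds for linear constraints whenever $\xi$ has a positive continuous density. To see this, restrict all slopes $\xi_i$ to the unit ball, and restrict $\xi_{i0}$, $i\ge2$, to a fixed, sufficiently negative interval. Then require

$$\xi_1^{\mathrm T}(y-x)\ge\|y-x\|/2,\qquad-\xi_1^{\mathrm T}y<\xi_{10}\le-\xi_1^{\mathrm T}x.$$

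These scenarios lie in $A(y)\setminus A(x)$ and in a fixed compact set, and their volume is at least $a\|y-x\|$. The condition fails if some move relaxes every constraint in every scenario. Theorems 3 to 6 do not need it.

We will use a simple fact. Suppose that $\min_Xh<h^*$ and that all points of $X\cap B(y,r)$ are feasible, where $y\in X$. Moving from $y$ toward a minimizer of $h$ on $X$, and using convexity, gives

$$
\min_{X\cap B(y,r)}h\le h(y)-ar. \tag{8}
$$

If $V$ is $L$-Lipschitz, we may take $r=s(y)/L$. Hence $h(y)-h^*\ge a\,s(y)$ for every feasible $y$.

**Theorem 2.** *Suppose that Assumption 2 holds, and let $K=(1+L/\gamma)^2$. Any two points $x,y$ in the feasible set of a pathwise convex approximation satisfy*

$$\gamma\|x-y\|\le s(x)+s(y),\qquad s(x)\le K\,s(y).$$

*If also $\min_Xh<h^*$, every linked sequence satisfies $h(x_k)-h^*\ge a\,K^{-k}s(x_0)$.*

**Proof.** Take $w$ from Theorem 1. Then $\Pr(A(w)\setminus A(x))\le s(x)$ and $\Pr(A(x)\setminus A(w))\le s(w)$. Thus $\gamma\|x-w\|\le\min\{s(x),s(w)\}$, and the same holds for $y$. The triangle inequality gives the first bound. The Lipschitz property gives $s(x)\le\sqrt K\,s(w)\le K\,s(y)$. The last statement follows by induction and (8). ■

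Under Assumption 2, an approximation that contains a point of slack $\delta$ therefore has diameter $O(\delta)$. This holds even when the feasible set of the JCCP is a Euclidean ball. A linked method can move only in proportion to the risk that it leaves unused.

## 4. Optimizing over $\varepsilon$

### 4.1. *Stalling on smooth problems*

Near the boundary, the subproblem of Smooth-SCA behaves like a ball whose radius is proportional to the slack. In this respect it resembles the ellipsoid in Dikin's (1967) affine-scaling method. Minimizing $h$ over it uses up a fixed fraction of the slack, so the steps shrink before the iterates reach the solution. The result is jamming, a phenomenon known from feasible-direction methods (Wolfe, 1972).

**Lemma 2.** *Suppose that Assumption 1 holds and $\min_Xh<h^*$. There is $\bar\varepsilon>0$ such that the following hold for every admissible sequence with $\varepsilon_k\le\bar\varepsilon$, where $D_k=h(x_k)-h(x_{k+1})$.*

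(a) *For both algorithms, $s(x_k)\ge a\varepsilon_k$ and $h(x_k)-h^*\ge a\varepsilon_k$.*

(b) *For Smooth-SCA, $s(x_k)\le b(D_k+\varepsilon_k)$. For $\varepsilon$-SCA, $\sqrt{\varepsilon_ks(x_k)}\le b(D_k+\varepsilon_k)$.*

**Theorem 3.** *Under the conditions of Lemma 2, let $x^*$ be an optimal solution with $\nabla^2_{xx}g(x^*,0)$ positive definite.*

(a) *There is $r>0$ such that, for both algorithms and as long as $x_0,\ldots,x_{k-1}\in B(x^*,r)$,*

$$\sum_{i<k}\|x_{i+1}-x_i\|\le b\Big(h(x_0)-h^*+\sum_{i\le k}\varepsilon_i\Big).$$

(b) *Suppose also that $d\ge2$, that $x^*$ is unique and interior to $X$, and that $\nabla V(x^*)\ne0$. Then there is a non-empty open set of strictly feasible starting points from which both algorithms, with any admissible constant parameter at most $\bar\varepsilon$, need $\Omega(1/\delta)$ iterations to reach $h(x_k)-h^*\le\delta$.*

The proofs are in Appendix A1. At an interior $x^*$, the Hessian condition follows from Assumptions 1 and 2. Indeed, by (3),

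$$g(x,0)-g(y,0)-\nabla g(y,0)^{\mathrm T}(x-y)\ge E[c(x,\xi)1_{A(x)\setminus A(y)}]\ge\frac{\gamma^2}{2L}\|x-y\|^2 .$$

### 4.2. *A Gaussian example*

One might hope that the CVaR starting point, or a good schedule for $\mu_k$, avoids the difficulty. Neither does. Let $\alpha<1/2$, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $0<\rho<z_\alpha$, where $\Phi$ is the standard normal distribution function. For $x=(v,q)$ and independent standard normal $\xi_1,\xi_2$, consider

$$
\text{minimize}\ \ -v-\rho q\quad\text{subject to}\quad\Pr\{v+\xi_1q+\xi_2\le0\}\ge1-\alpha. \tag{9}
$$

The constraint is $v+z_\alpha\sqrt{1+q^2}\le0$, so the problem is convex. Let $I=\Phi'\circ\Phi^{-1}$. Take $X$ to be a box whose interior contains all solutions of this inequality with cost at most $1+I(\alpha)/\alpha$. As in Hu *et al.* (2013), start from the smoothed CVaR solution, which minimizes $h$ subject to $g^{\mu_0}(x,t)\le\alpha t$.

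**Theorem 4.** *There is $\bar\mu>0$ such that, on Problem (9), Smooth-SCA with any admissible sequence $\mu_k\le\bar\mu$ satisfies*

$$h(x_k)-h^*\ge a\max\Big\{\frac1{(k+1)^2},\ \exp\Big(-b\sum_{i<k}\sqrt{\mu_i}\Big),\ \sqrt{\mu_k}\Big\}.$$

The proof is in Appendix A2. Every such schedule needs $\Omega(\delta^{-1/2})$ iterations, and a constant $\mu$ needs $\Omega(\delta^{-1}\log(1/\delta))$. If $\sum_k\sqrt{\mu_k}<\infty$, the cost does not converge to $h^*$.

The usual stopping rule hides the failure. Suppose that we stop when two successive costs differ by at most $\eta\le1$. This happens within $b/\eta$ iterations. For constant $\mu\le\min\{\bar\mu,\eta^2\}$, the error at termination is then at least a positive constant, however small $\eta$ is. The continuous test problem displayed by Hu *et al.* is symmetric in its variables. Its exact subproblems have solutions on the diagonal, so no motion along the boundary is needed there.

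## 5. A predictor–corrector algorithm

### 5.1. *The algorithm*

Section 3 suggests saving slack until it is no longer needed for movement. We therefore add a step that lowers cost and risk together. The idea comes from the method of centers (Huard, 1967; Pironneau and Polak, 1972), whose linear convergence with exact gradients is classical. Alternating two kinds of step follows predictor–corrector interior-point methods (Mizuno *et al.*, 1993). Here both steps stay inside a conservative convex set, and only the pathwise gradients $\nabla g$ are used.

**Algorithm PC-SCA**

*Step 0.* Choose $x_0\in X$ with $\Pr\{c(x_0,\xi)\ge0\}<\alpha$, and set $k=0$.

*Step 1.* Set $r_k=s(x_k)$ and $u_k=[\nabla g(x_k,r_k)-\nabla g(x_k,0)]/r_k$. Let

$$C_k=\{x\in X\cap B(x_k,r_k):\ G_{x_k}(x,t)\le-S(x_k)/2\ \text{ for some }t\ge0\}.$$

*Step 2 (corrector).* Let $y_k$ minimize $\max\{h(x)-h(x_k),\,u_k^{\mathrm T}(x-x_k)\}$ over $C_k$. If $h(y_k)\le h(x_k)-r_k^2$ and $V(y_k)\le V(x_k)$, set $x_{k+1}=y_k$.

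*Step 3 (predictor).* If $y_k$ was rejected, let $x_{k+1}$ minimize $h$ over $C_k$. In either case, increase $k$ and return to Step 1.

An iteration solves at most two convex programs. The predictor is essentially the step of Hu *et al.*, with a margin and a trust region in place of the smoothing.

### 5.2. *Convergence*

Under Assumption 1, we measure stationarity at a feasible $x$ by

$$\chi(x)=\max_{z\in X}\min\{h(x)-h(z),\ s(x)-\nabla V(x)^{\mathrm T}(z-x)\}.$$

This function is continuous and non-negative. By the convex theorem of the alternative, it vanishes exactly at the Fritz John points of Problem (1). These are Karush–Kuhn–Tucker points under the usual constraint qualification.

**Assumption 3** (regularity of $x^*$). The set $X$ is a polyhedron, $h$ is twice continuously differentiable, and $V(x^*)=\alpha$. For some $\lambda>0$, the Lagrangian $\mathcal L=h+\lambda V$ satisfies:

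1. $\nabla\mathcal L(x^*)^{\mathrm T}(x-x^*)\ge0$ for all $x\in X$;
2. $v^{\mathrm T}\nabla^2\mathcal L(x^*)v>0$ for every non-zero $v$ tangent to $X$ at $x^*$ with $\nabla h(x^*)^{\mathrm T}v=\nabla V(x^*)^{\mathrm T}v=0$.

Finally, there is a vector $w$ with $x^*\pm w\in X$ and $\nabla V(x^*)^{\mathrm T}w\ne0$.

The last condition follows from linear independence of the active constraint gradients.

**Theorem 5.** *Let $\{x_k\}$ be generated by Algorithm PC-SCA.*

(a) *For every distribution, the sequence is well defined, strictly feasible, and linked, and its costs are non-increasing.*

(b) *Under Assumption 1, every cluster point is a Fritz John point of Problem (1). For each $\eta\in(0,1]$, an iterate with $\chi(x_k)<\eta$ occurs within $b/(\eta\min\{\eta,s(x_0)\})$ iterations.*

(c) *If in addition a cluster point $x^*$ satisfies Assumption 3, then $x_k\to x^*$, and $h(x_k)-h(x^*)\le b(1-a)^k$ for some $a\in(0,1)$.*

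The proof is in Appendices A3 and A4. Suppose that Assumptions 1 and 2 hold and that the optimal solution is regular and is the only Fritz John point. Then Theorems 2 and 5 show that the best iteration count of a linked method, from a strictly feasible non-optimal start, is $\Theta(\log(1/\delta))$.

Theorem 5(c) also applies to Problem (9). Along its boundary the cost is $z_\alpha\sqrt{1+q^2}-\rho q$, which has a positive second derivative and a single stationary point. On that problem PC-SCA is exponentially faster than every tuning of Smooth-SCA covered by Theorem 4.

### 5.3. *Sample-average approximation*

In practice we draw one independent sample of size $n$ and run the algorithm on its empirical distribution. The empirical problem is non-smooth, but the algorithm stops before this matters.

**Theorem 6.** *Suppose that Assumption 1 holds, the constraints are linear, and $E\exp(a\|\xi_i\|^2)<\infty$ for some $a>0$ and all $i$. Let $s(x_0)>0$. Suppose that $x^*$ is the only Fritz John point with cost at most $h(x_0)$, and that it satisfies Assumption 3.*

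*Run PC-SCA on the empirical distribution, and stop at the first iterate whose empirical slack is below $\sigma_n=n^{-1/3}\log n$. For all large $n$, with probability at least $1-1/n$:*

1. *the algorithm stops within $b\log n$ iterations;*
2. *every iterate is feasible for the true Problem (1);*
3. *the last iterate lies within $b\sigma_n$ of $x^*$.*

The proof is in Appendix A5.

## 6. Conclusions

A step inside a pathwise convex approximation is never more than two robust steps. Under Assumption 2, this makes SCA behave like an interior-point method, whose speed is set by its distance from the boundary. Optimizing over $\varepsilon$ spends that distance too early, and a corrector step restores the optimal logarithmic count on regular problems. We have not treated approximations with several expectation constraints, or rates for problems whose true risk function is non-smooth. The new algorithm also remains to be tested numerically.

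## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

Chen, R. and Jiang, N. (2026) Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957.

Cui, Y., Liu, J. and Pang, J.-S. (2022) Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175.

Dikin, I.I. (1967) Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, **8**, 674–675.

Hoffman, A.J. (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**, 263–265.

Hong, L.J., Yang, Y. and Zhang, L. (2011) Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. *Operations Research*, **59**, 617–630.

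Hu, Z., Hong, L.J. and Zhang, L. (2013) A smooth Monte Carlo approach to joint chance-constrained programs. *IIE Transactions*, **45**, 716–735.

Huard, P. (1967) Resolution of mathematical programming with nonlinear constraints by the method of centres, in *Nonlinear Programming*, Abadie, J. (ed), North-Holland, Amsterdam.

Kannan, R. and Luedtke, J. (2021) A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. *Mathematical Programming Computation*, **13**, 705–751.

Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929) Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, **14**, 132–137.

Li, Z., Jiang, N. and Jiang, R. (2026) Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

Mizuno, S., Todd, M.J. and Ye, Y. (1993) On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, **18**, 964–981.

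Nemirovski, A. and Shapiro, A. (2006) Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, **17**, 969–996.

Peña-Ordieres, A., Luedtke, J. and Wächter, A. (2020) Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM Journal on Optimization*, **30**, 2221–2250.

Pironneau, O. and Polak, E. (1972) On the rate of convergence of certain methods of centers. *Mathematical Programming*, **2**, 230–257.

Rockafellar, R.T. and Uryasev, S. (2000) Optimization of conditional value-at-risk. *The Journal of Risk*, **2**, 21–41.

Wang, P., Jiang, R., Kong, Q. and Balzano, L. (2023) A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.

Wang, Y., Jiang, N. and Shen, H. (2026) On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.

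Wolfe, P. (1972) On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, **16**, 407–411.

## Appendix

### A1: Proofs of Lemma 2 and Theorem 3

Write $y=x_k$ and $s=s(y)$, and drop the index from $\varepsilon$ and $\mu$. Let

$$\ell(x)=g^\mu(y,0)+\nabla g^\mu(y,0)^{\mathrm T}(x-y).$$

This affine function satisfies $\ell\le g(\cdot,0)+\kappa$ everywhere, and $\ell(y)\ge g(y,0)$.

**Proof of Lemma 2.** (a) For $\varepsilon$-SCA, admissibility gives $\int_0^\varepsilon p(y,t)\,dt\le\alpha\varepsilon$. By (4), $s\ge\min\{s_1,f\varepsilon/2\}$ when $\varepsilon\le s_1/f$.

For Smooth-SCA, let $\phi(u)=\mu\log(1+\exp(u/\mu))$. Then $0\le\phi(u)-[u]^+\le\mu\exp(-|u|/\mu)$. Also $g^\mu(y,t)=E\phi(c^\mu+t)$, where $c^\mu=\mu\log\sum_i\exp(c_i/\mu)\ge c$. Since $\phi$ has increasing increments, admissibility gives a $t\ge0$ with

$$0\ge G_y^\mu(y,t)\ge g(y,t)-g(y,0)-\alpha t+\kappa-\mu E\exp(-|c(y,\xi)|/\mu).$$

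By (3), $\Pr\{|c(y,\xi)|<u\}\le2Lu$, so the last expectation is at most $2L\mu$. Hence $S(y)\ge\mu\log2-2L\mu^2\ge\mu/2$ for small $\mu$. Now (5) gives $s\ge a\varepsilon$. For both algorithms, the bound on the cost follows from (8).

(b) For $\varepsilon$-SCA, (5) shows that the subproblem contains every point of $X$ within distance $\sqrt{2\varepsilon s/L}-\varepsilon$ of $y$. If this radius is positive, apply (8). Otherwise the claim is immediate.

For Smooth-SCA, let $x\in X$ with $\|x-y\|\le1/L$. By (3),

$$\ell(x)=2\ell(y)-\ell(2y-x)\ge g(y,0)+\nabla g(y,0)^{\mathrm T}(x-y)-\frac L2\|x-y\|^2-\kappa.$$

With (5), this gives $G_y^\mu(x,t)\le-ts+L(t+\|x-y\|)^2+3\kappa$. Take $t=s/(8L)$. If $s^2\ge48L\kappa$, the subproblem contains $X\cap B(y,t)$, and (8) gives $D_k\ge as$. Otherwise $s\le b\varepsilon$. ■

**Proof of Theorem 3.** (a) Choose $r$ so that $g(\cdot,0)$ is strongly convex on $B(x^*,2r)$. Since $g(\cdot,0)$ is convex and $X$ is bounded, for $y\in X\cap B(x^*,r)$ and $x\in X$ we have

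$$J:=g(x,0)+g(y,0)-2g\big(\tfrac{x+y}2,0\big)\ge a\|x-y\|^2.$$

Take $x=x_{k+1}$. For Smooth-SCA,

$$\ell(x)=2\ell\big(\tfrac{x+y}2\big)-\ell(y)\le g(x,0)-J+2\kappa.$$

Therefore $0\ge G_y^\mu(x,t)\ge J-S(x)-\kappa$. By (5) and Lemma 2(b),

$$\|x_{k+1}-x_k\|\le b\big(s(x_{k+1})+\varepsilon_k\big)\le b\,(D_{k+1}+\varepsilon_{k+1}+\varepsilon_k).$$

For $\varepsilon$-SCA, the same argument with $\kappa=0$ gives $J\le\varepsilon s(x)\le\varepsilon(s+L\|x-y\|)$. Hence

$$\|x_{k+1}-x_k\|\le b(\sqrt{\varepsilon s}+\varepsilon)\le b(D_k+\varepsilon_k).$$

Sum these bounds and use $\sum_iD_i\le h(x_0)-h^*$.

(b) We have $V(x^*)=\alpha$, because $\min_Xh<h^*$. On the smooth surface $\{V=\alpha\}$, optimality gives $h(x)-h^*=o(\|x-x^*\|)$. Hence there is an open set of strictly feasible $x_0$ for which $e=\|x_0-x^*\|$ satisfies $4b(h(x_0)-h^*)<e<r/2$, with $b$ from part (a).

For small $\delta$, uniqueness implies that a $\delta$-optimal iterate $x_k$ is at distance at least $e/2$ from $x_0$. Apply part (a) up to the first iterate at that distance. This gives $b(k+1)\varepsilon\ge e/4$. Lemma 2(a) gives $\varepsilon\le\delta/a$, and the result follows. ■

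### A2: Proof of Theorem 4

Let $\omega=q/\sqrt{1+q^2}$. Direct calculation gives

$$\partial_vg=\partial_tg=p,\qquad\partial_qg=\omega I(p).$$

Also $I(0)=0$, $I'(\alpha)=z_\alpha$, and $I''=-1/I\le-2$. The optimal solution has $\omega^*=\rho/z_\alpha$.

Since $m=1$, we have $g^\mu(x,t)=E\,g(x,t+\mu\Lambda)$ for a standard logistic variable $\Lambda$, which has mean zero. The first derivatives of $g$ have bounded second derivatives in $t$. Hence the first derivatives of $g^\mu$ and $g$ differ by $O(\mu^2)$, uniformly.

The CVaR constraint is $v+(I(\alpha)/\alpha)\sqrt{1+q^2}\le0$. For small $\mu_0$, the point $(-1-I(\alpha)/\alpha,\,0)$ therefore satisfies the smoothed CVaR constraint. It follows that all iterates have cost at most $1+I(\alpha)/\alpha$ and are interior to $X$. Every subproblem also has $t>0$ at its solution.

By the Fritz John conditions, the gradient of the subproblem's constraint in $(v,q,t)$ is a multiple of $(1,\rho,0)$. The $t$-component gives $p(x_{k+1},t)=\alpha+O(\mu_k^2)$. With $s_k=s(x_k)$, the other two components give

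$$\omega_{k+1}I(\alpha)=\omega_kI(\alpha-s_k)+\rho s_k+O(\mu_k^2).$$

Put $\psi_k=\omega^*-\omega_k$. The recursion becomes

$$\psi_{k+1}I(\alpha)=\psi_kI(\alpha-s_k)+\omega^*\big[I(\alpha)-I(\alpha-s_k)-z_\alpha s_k\big]+O(\mu_k^2).$$

The same calculation for the starting point gives $\omega_0I(\alpha)=\rho\alpha+O(\mu_0^2)$. Since $I(\alpha)>\alpha z_\alpha$, we have $\psi_0\ge a$ for small $\bar\mu$.

The bracket is at least $s_k^2$. By Lemma 2(a), $\mu_k^2\le b\bar\mu s_k^2$, so the error term is absorbed when $\bar\mu$ is small. Concavity gives $I(\alpha-s_k)\ge(1-s_k/\alpha)I(\alpha)$. By induction, $\psi_k>0$ and

$$
\psi_{k+1}\ge(1-s_k/\alpha)\,\psi_k+a_1s_k^2 \tag{A1}
$$

for a constant $a_1>0$.

Let $a_2=\min\{2\psi_0,\,2a_1\alpha^2\}$. If $\psi_k\ge a_2/(k+2)$, then minimizing over $s_k$ in (A1) gives

$$\psi_{k+1}\ge\frac{a_2}{k+2}\Big(1-\frac1{2(k+2)}\Big)\ge\frac{a_2}{k+3}.$$

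Thus $\psi_k\ge a_2/(k+2)$ for all $k$.

Next, $1-s_k/\alpha=V(x_k)/\alpha$ is bounded away from zero on $X$. So (A1) also gives $\psi_k\ge\psi_0\exp(-b\sum_{i<k}s_i)$. By Lemma 2(b), $\sum_{i<k}s_i\le b(1+\sum_{i<k}\sqrt{\mu_i})$.

Finally, every feasible point has $h\ge z_\alpha\sqrt{1+q^2}-\rho q$. The right side is strongly convex on bounded intervals and has minimum $h^*$. Hence $h(x_k)-h^*\ge a\psi_k^2$, which proves the first two bounds. The third is Lemma 2(a). ■

### A3: Estimates for Algorithm PC-SCA

We treat the exact and sampled algorithms together, under Assumption 1. Hats denote quantities computed from the distribution on which the algorithm is run, so $r_k=\alpha-\hat V(x_k)$. Suppose that, for some $\sigma\ge0$ and all $x,y\in X$ and $t\ge0$,

$$
\begin{aligned}
|\hat p-p|(x,t)+\|\nabla\hat g-\nabla g\|(x,t)&\le\varrho:=b\sigma^{3/2},\\
\|(\nabla\hat g-\nabla g)(x,t)-(\nabla\hat g-\nabla g)(x,0)\|&\le bt^2\quad\text{if }t\ge\sigma,\\
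|(\hat V-V)(x)-(\hat V-V)(y)|&\le b\sigma(\|x-y\|+\sigma).
\end{aligned} \tag{A2}
$$

The exact algorithm has $\sigma=0$. We consider only iterations with $r_k\ge\sigma$. We take $\sigma$ small enough that $\varrho/r_k$ is below any required constant. In particular, $r_k/2\le s(x_k)\le2r_k$.

**Lemma A1.** *There is $\theta\in(0,1)$ such that:*

(a) *$s\ge\theta r_k$ and $\alpha-\hat V\ge\theta r_k$ on $C_k$;*

(b) *$X\cap B(x_k,\theta r_k)\subset C_k$;*

(c) *$\|u_k-\nabla V(x_k)\|\le br_k$.*

**Proof.** (a) By (3), $\hat S(x_k)\ge(s(x_k)-\varrho)^2/(2L)\ge ar_k^2$. By (2), $\hat S\ge\hat S(x_k)/2$ on $C_k$. On the other hand, (4) gives

$$\hat S(x)\le\frac{([s(x)+\varrho]^+)^2}{2f}\quad\text{whenever }s(x)+\varrho\le s_1.$$

Thus $s+\varrho\ge\min\{s_1,ar_k\}$ on $C_k$, which proves (a).

(b) Let $t$ be the smallest maximizer in the definition of $\hat S(x_k)$. By convexity,

$$\hat G_{x_k}(x,t)+\hat S(x_k)\le\|\nabla\hat g(x,t)-\nabla\hat g(x_k,0)\|\,\|x-x_k\|.$$

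For $\|x-x_k\|\le r_k$, the first factor is at most $br_k$. If $r_k\le s_1/2$, this follows from (3), because (4) gives $t\le2r_k/f$. Otherwise it follows from the boundedness of the gradients. The right side is therefore at most $\hat S(x_k)/2$ when $\|x-x_k\|\le\theta r_k$ and $\theta$ is small.

(c) For small $t$,

$$\nabla g(x,t)-\nabla g(x,0)=\int_0^t\nabla_xp(x,u)\,du=t\nabla V(x)+O(t^2).$$

The last estimate extends to $t\le1$ by boundedness. Now use the second line of (A2). ■

Let $-\Gamma_k\le0$ be the optimal value in Step 2. Lemma A1(c) and (A2) give

$$
h(y_k)\le h(x_k)-\Gamma_k,\qquad\hat V(y_k)\le\hat V(x_k)-\Gamma_k+br_k^2. \tag{A3}
$$

Consequently,

$$
\Gamma_k\le br_k^2\quad\text{at every predictor iteration.} \tag{A4}
$$

### A4: Proof of Theorem 5

(a) If $S(x_k)>0$, then (2) shows that $x_k\in C_k$ and that $S\ge S(x_k)/2>0$ on the compact set $C_k$. The integrand that defines $C_k$ is convex and is at least $t(1_{A(x)}-\alpha)+S(x_k)/2$. Hence $C_k$ is the feasible set of a pathwise convex approximation. The claims follow by induction.

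(b) We work in the setting of A3. Suppose that $\chi(x_k)\ge\eta$, with maximizer $z$. Let $R=\max\{1,\operatorname{diam}X\}$. By Lemma A1(b),

$$z_k=x_k+\frac{\theta r_k}R(z-x_k)\in C_k,\qquad h(z_k)\le h(x_k)-\frac{\theta r_k\eta}R.$$

By Lemma A1(c), $-u_k^{\mathrm T}(z-x_k)\ge\eta-br_k$. Hence there is $a_3>0$ such that $r_k\le a_3\eta$ implies $\Gamma_k\ge\theta r_k\eta/(2R)$ and, by (A4), that the corrector is accepted. It follows that

$$
h(x_k)-h(x_{k+1})\ge a\eta r_k,\qquad r_{k+1}\ge\min\{r_k,\theta a_3\eta\}. \tag{A5}
$$

For a predictor, the first inequality follows by comparison with $z_k$. For a corrector, it follows from (A3) if $r_k\le a_3\eta$, and from the acceptance test otherwise. The second inequality holds because correctors do not reduce $r_k$, while predictors have $r_k>a_3\eta$ and $r_{k+1}\ge\theta r_k$. Summing (A5) gives the iteration bound.

Now let $\sigma=0$, and suppose that a cluster point has $\chi>0$. On some ball around it, $\chi\ge\eta>0$. Each step from this ball lowers the cost by at least $a\eta\|x_{k+1}-x_k\|$. Since the costs converge, the iterates eventually remain in the ball. This contradicts the iteration bound.

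(c) We again work in the setting of A3. For feasible $x$ near $x^*$, write

$$e=\|x-x^*\|,\qquad\Delta=h(x)-h(x^*),\qquad l=\nabla\mathcal L(x^*)^{\mathrm T}(x-x^*)\ge0,$$

and $W=\mathcal L(x)-\mathcal L(x^*)=\Delta-\lambda s$. A subscript $k$ denotes the value at $x_k$.

*Step 1: growth.* By Assumption 3 and compactness, every tangent vector $v$ satisfies

$$v^{\mathrm T}\nabla^2\mathcal L(x^*)v\ge a\|v\|^2-b(\nabla\mathcal L(x^*)^{\mathrm T}v)^2-b(\nabla V(x^*)^{\mathrm T}v)^2.$$

Since $\nabla V(x^*)^{\mathrm T}(x-x^*)=-s+O(e^2)$, Taylor's formula gives, near $x^*$,

$$
ae^2-bs^2\le W\le l+be^2,\qquad\nabla\mathcal L(x)^{\mathrm T}(x-x^*)\ge ae^2-bs^2,\qquad\Delta\ge a(e^2+s). \tag{A6}
$$

Fix a small radius on which these and the estimates below hold. Let $U$ be the set of feasible points within that radius for which $\Delta$ is below a sufficiently small constant. On $U$, the last inequality makes both $e$ and the step length much smaller than the radius. Since costs do not increase, iterates that enter $U$ remain there. Assume from now on that $x_k\in U$.

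*Step 2: the corrector.* Let $x_k+v\in X$ and $\|v\|\le a_4r_k$, and put $\pi=-\nabla\mathcal L(x_k)^{\mathrm T}v$. Choose $\beta$ so that

$$\nabla V(x_k)^{\mathrm T}(v+\beta w)=-\pi/(1+\lambda).$$

Then $|\beta|\le b(|\pi|+|\nabla V(x_k)^{\mathrm T}v|)$. The constraints of $X$ that are active at $x^*$ are constant along $w$. So $x_k+v+\beta w\in C_k$ if $a_4$ is small. Since $\nabla\mathcal L(x^*)^{\mathrm T}w=0$, we also have

$$\nabla h(x_k)^{\mathrm T}(v+\beta w)=-\pi/(1+\lambda)+O(e_k|\beta|).$$

Using this point in Step 2 of the algorithm gives

$$
(1+\lambda)\Gamma_k\ge\pi-be_k\big(|\pi|+|\nabla V(x_k)^{\mathrm T}v|\big)-br_k^2. \tag{A7}
$$

We apply (A7) twice. First, suppose that $e_k/r_k$ exceeds a large constant, and take $v=a_4r_k(x^*-x_k)/e_k$. By (A6), $\pi\ge ar_ke_k$. Also $e_k|\nabla V(x_k)^{\mathrm T}v|\le br_k(r_k+e_k^2)$. Therefore

$$
\Gamma_k\ge ar_ke_k-br_k^2. \tag{A8}
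$$

For smaller $e_k/r_k$, (A8) is trivial after enlarging $b$.

Second, Hoffman's (1952) error bound for linear inequalities gives a point of $X$ with $l=0$ within distance $bl_k$ of $x_k$. Move toward it as far as $\|v\|\le a_4r_k$ allows. Then $\pi\ge\min\{l_k,ar_k\}-be_kr_k$, so

$$
(1+\lambda)\Gamma_k\ge\min\{l_k,ar_k\}-br_k(e_k+r_k). \tag{A9}
$$

*Step 3: each predictor contracts the error.* Let $k$ be a predictor iteration and put $r=r_k$. By (A4) and (A8),

$$
e_k\le br,\qquad\Delta_k\le br. \tag{A10}
$$

Since $\nabla h(x^*)^{\mathrm T}w\ne0$, a move of length $\theta r$ along $w$ or $-w$ stays in $C_k$ and lowers the cost by at least $ar$. Hence $\Delta_{k+1}\le(1-a)\Delta_k$.

*Step 4: boundedly many correctors follow.* Consider the iterates $x_i$, $i\ge k+1$, up to the next predictor. Their slacks satisfy $\theta r\le r_i\le br$. The lower bound holds because correctors do not reduce the slack. The upper bound follows from (A6) and (A10). Put

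$$\hat W_i=\Delta_i+\lambda(\hat V(x_i)-\hat V(x^*)).$$

By (A2), $|\hat W_i-W_i|\le br(e_i+r)$. With (A6) and (A10), this gives

$$\hat W_{k+1}\le b_1r,\qquad\hat W_i\ge-br^2 .$$

By (A3) and (A9), each accepted corrector satisfies

$$\hat W_{i+1}\le\hat W_i-\min\{l_i,a_5r\}+br(e_i+r).$$

Let $N_0=\lceil b_1/a_5\rceil$. During the first $N_0$ correctors we have $e_i\le br$, with $b$ depending on $N_0$. Hence $\hat W_i\le l_i+br^2$, and so

$$\hat W_{i+1}\le[\hat W_i-a_5r]^++br^2.$$

After these steps, $\hat W_i\le br^2$. By the acceptance test, every further corrector lowers $\hat W_i$ by at least $\theta^2r^2$. The lower bound on $\hat W_i$ limits their number to a constant.

If the iterates enter $U$ at index $j$, the acceptance test also shows that a predictor occurs within $\Delta_j/r_j^2+1$ iterations. Steps 3 and 4 then give geometric decay of $\Delta_k$, and (A6) gives $x_k\to x^*$. Finally, the iterates do enter $U$, because $x^*$ is a cluster point. ■

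### A5: Proof of Theorem 6

We first verify (A2) with $\sigma=\sigma_n$. We use the relative Vapnik–Chervonenkis inequality (Boucheron *et al.*, 2005, Theorem 5.1). It implies that, for a class of sets of fixed finite VC dimension, with probability at least $1-1/(2n)$, every set $F$ in the class satisfies

$$
|\hat{\Pr}F-\Pr F|\le b\Big(\sqrt{\Pr F\cdot\frac{\log n}n}+\frac{\log n}n\Big). \tag{A11}
$$

Apply this to the sets

$$\{c(x,\xi)+t>0\},\qquad\{-t<c(x,\xi)\le0\},\qquad A(x)\setminus A(y),$$

and to their intersections with $\{\pm\zeta_j(x,\xi)>u\}$, where $\zeta_j$ is a coordinate of $\zeta$. Each is a fixed Boolean combination of boundedly many half-spaces in $\xi$, so the VC dimension is finite.

Let $M_n=b\sqrt{\log n}$ with $b$ large. With probability at least $1-1/(2n)$, all sampled slopes have norm at most $M_n$. Slopes larger than $M_n$ contribute at most $1/n$ to each true probability and expectation below. Integrating (A11) over $0\le u\le M_n$, and using $(\log n)^2/n\le\sigma^3$, gives

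$$\|(\hat E-E)[\zeta1_F]\|\le b\big(\sqrt{\sigma^3\Pr F}+\sigma^3\big)$$

for the first two kinds of set. Together with (A11), this proves the first line of (A2). It also proves the second, because $\Pr\{-t<c\le0\}\le Lt$.

If $\xi\in A(x)\setminus A(y)$ has slopes of norm at most $M_n$, then $0<c(x,\xi)\le M_n\|x-y\|$. Hence $\Pr(A(x)\setminus A(y))\le LM_n\|x-y\|+1/n$. Applying (A11) to both set differences proves the third line.

For large $n$ we have $\hat S(x_0)>0$, so the algorithm is well defined. Lemma A1(a) shows that every iterate, including the last, is feasible for the true problem.

By compactness and uniqueness, there is $\eta>0$ such that every feasible $x$ with $h(x)\le h(x_0)$ and $\chi(x)<\eta$ lies in $U$. By (A5), the iterates enter $U$ within a bounded number of steps, and until then their slacks exceed a positive constant. For large $n$ the algorithm has therefore not yet stopped.

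From then on, the proof of Theorem 5(c) gives $r_k\le b\Delta_k\le b(1-a)^k$ while $r_k\ge\sigma_n$. So the algorithm stops at an index $k\le b\log n$. Its last step reduces the slack and is therefore a predictor. By (A10) and Lemma A1(a),

$$\|x_k-x^*\|\le e_{k-1}+r_{k-1}\le br_{k-1}\le br_k/\theta\le b\sigma_n. \qquad\blacksquare$$
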